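\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\smallskip\textbf{Step~#1}. \emph{#2.}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Convergence of the Derivatives of Catching-Up Algorithms for
Differential Inclusions with Curvilinear Polyhedral Potentials}
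\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether differentiating a catching-up algorithm gives the
sensitivities of the inclusion $\dot x\in f(x)-\partial\varphi(x)$ in
$\R^n$. The field $f$ is continuous and piecewise $C^1$. The convex
potential $\varphi$ is locally polyhedral, up to a $C^2$ change of
variables and a $C^2$ term. For constraint sets of this type with nonempty
interior, the Jacobians of the classical scheme converge almost everywhere
for every field if and only if the set has no obtuse corner. We then
consider a relaxed scheme with feasible nodes and one resolvent evaluation
per step. With a uniform step $h$ and a relaxation factor $\theta$, its
state error is $O(h/\theta)$. When $h/\theta\to0$, its Jacobians converge
almost everywhere for every problem in the class if and only if
$\theta\to0$. We assume neither transversality, nor strict complementarity,
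nor finitely many contacts. The main tool is a Sard-type theorem: for almost
every value of a parameter, all jumps of the sensitivity come from
transversal impacts. For general convex potentials, convergence can fail
whatever the parameters of the scheme.
\end{abstract}

\noindent\textbf{AMS classification.} Primary 34A60; Secondary 47H05, 49K40,
65L20.

\section{Introduction}

\subsection{Some background}

The catching-up algorithm of Moreau~\cite{Moreau} advances a constrained
evolution by a free step followed by a projection. Cao and Saoud~\cite{CS}
apply it to inclusions governed by a maximally monotone operator, written as
$A=G+N_C$. For locally Lipschitz perturbations, they prove that the flow is
locally Lipschitz in the initial state and that the scheme approximates it
with order $1/2$. For resolvent steps, order one is known for normal cones
and subdifferentials~\cite{BS,NSV}.

In optimal control and parameter identification, one also differentiates
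the scheme and uses the result in place of the derivative of the flow. The
estimates above do not justify this. They give weak-$^*$ convergence of the
Jacobians, whereas an optimization method evaluates a Jacobian at a point.
Stewart and Anitescu~\cite{SA} showed that time stepping across a
discontinuity can produce gradient errors of order one at every step size.
They also showed that smoothing, with a step much smaller than the smoothing
width, removes this error for a smooth switching surface under
nondegeneracy conditions. Another remedy is to locate the switching
times~\cite{FESD,PND}; its analysis relies on regularity assumptions on the
switches.

Such assumptions are a real restriction, because the flow is not
invertible. It can send an open set of initial states onto a face. All these
trajectories may then graze another face, slide with zero reaction, or
change their contacts infinitely often.

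Related questions have been studied for reflection maps. Directional
derivatives are obtained in~\cite{MR} under an $M$-matrix condition, and
in~\cite{LR} on polyhedra for paths with a boundary jitter property, which
is typical of diffusions. Brokate and Christof~\cite{BC} prove that the stop
operator of a polyhedron is directionally differentiable exactly when the
polyhedron is non-obtuse. Thus the relevance of this geometric condition is
known at the continuous level. Generalized derivatives of flows of nonsmooth
Lipschitz equations are treated in~\cite{MP}.

\subsection{The problem and the scheme}

Let $\varphi$ be proper, lower semicontinuous and convex on $\R^n$. Put
$A:=\partial\varphi$, and let $C$ be the closure of $\dom\varphi$. We write
$X(t,u)$ for the solution of
\begin{equation}\label{P}\tag{$P_A$}
\dot x(t)\in f(x(t))-A(x(t)),\qquad x(0)=u\in C .
\end{equation}
For $0<h\le\lambda$, set $\theta:=h/\lambda$ and
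$J_\lambda:=(\Id+\lambda A)^{-1}$. The \emph{relaxed catching-up scheme} is
\begin{equation}\label{scheme}
y_0=u,\qquad x_k=J_\lambda(y_k),\qquad
y_{k+1}=x_k+hf(x_k)+(1-\theta)(y_k-x_k).
\end{equation}
For $\theta=1$, this is the full-resolvent update. If moreover $A=N_C$, then
$J_\lambda=\proj_C$, and we recover the \emph{classical scheme}. It is the
split scheme of~\cite{CS} with uniform steps and exact projections, the
regular part $G$ being included in $f$. For $\theta<1$, a part of the last
correction is carried over to the next predictor. The nodes $x_k$ remain in
$C$. For $A=N_C$, the recursion is Euler's method for the anti-windup
approximation of~\cite{HDT}.

\subsection{Main results}

We assume that $f$ is continuous and piecewise $C^1$, and that $\varphi$ is
curvilinear polyhedral in the sense of~\eqref{A2} below. This class contains
all polyhedral constraints, convex $C^2$ constraints with independent active
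gradients, and polyhedral friction laws. Suppose that $\inte C\ne\emptyset$,
and consider the initial states whose solutions exist on $[0,T]$. As
$\lambda\to0$, we prove the following.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\theta\to0$, then the Jacobian of~\eqref{scheme} at time $T$
converges to $D_uX(T,u)$ for almost every $u$ (Theorem~\ref{thm:main} and
Corollary~\ref{cor:jac}). If $\theta\not\to0$, this fails for some problem
in the class (Proposition~\ref{prop:theta}).
\item The classical scheme has the same property for all fields if and only
if $C$ has no obtuse corner. One obtuse corner produces an error bounded
away from zero, for a constant field and on an open set of initial states
(Theorem~\ref{thm:obtuse}).
\item Without~\eqref{A2}, no sequence of parameters works for all convex
potentials, even on the real line (Proposition~\ref{prop:wild}).
\end{enumerate}
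The idea of taking the step much smaller than the regularization length
comes from~\cite{SA}. Our contribution is to show that it works at corners
of every codimension, with no hypothesis on the contacts of the trajectory,
and to identify the constraint sets for which it is unnecessary.

The proof rests on Theorem~\ref{thm:sard}. Along a Lipschitz curve of
initial states, for almost every parameter, each jump of the sensitivity is
caused by a transversal impact and obeys the classical saltation
rule~\cite{Filippov}. Degenerate contacts may occur with positive
probability, but they almost never make the sensitivity jump. It then
remains to see whether the scheme transports the velocity correctly through
an impact.

Sections~\ref{sec:prelim} and~\ref{sec:setting} contain the preliminaries
and the assumptions. Section~\ref{sec:states} estimates the states, and
Section~\ref{sec:flow} describes the derivative of the flow. The convergence
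theorem is proved in Section~\ref{sec:conv}, and its sharpness in
Section~\ref{sec:sharp}. Section~\ref{sec:appl} applies it to an elastic
network, and Section~\ref{sec:conc} lists open questions.

\section{Notation and preliminaries}\label{sec:prelim}

The norm is Euclidean. We write $I_C$, $N_C$ and $T_C$ for the indicator
function, the normal cone and the tangent cone of $C$. For an orthogonal
projector $\Pi$, we put $\Pi^\perp:=\Id-\Pi$.

We recall some facts from~\cite{Brezis}. The Moreau envelope
$\varphi_\lambda(y)=\varphi(J_\lambda y)+\|y-J_\lambda y\|^2/(2\lambda)$ is
convex. Its gradient $A_\lambda=(\Id-J_\lambda)/\lambda$ satisfies
\[
A_\lambda y\in A(J_\lambda y),\quad \|A_\lambda y\|\le\dist(0,A(y)),\quad
\ip{A_\lambda y'-A_\lambda y}{y'-y}\ge\lambda\|A_\lambda y'-A_\lambda y\|^2 ,
\]
and $J_\lambda$ is nonexpansive. If $f$ is $\ell$-Lipschitz and
$u\in\dom A$, then \eqref{P} has a unique solution, and
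$\|\dot x(t)\|\le e^{\ell t}\dist(f(u),A(u))$. Its \emph{force}
$a:=f(x)-\dot x$ satisfies $\frac d{dt}\varphi(x)=\ip a{\dot x}$ almost
everywhere. For two solutions, $e^{-\ell t}\|x'(t)-x(t)\|$ is
nonincreasing.

A polyhedral convex function $\psi$ has finitely many closed polyhedral
cells $P_j$, whose relative interiors partition $\dom\psi$, such that
$\partial\psi$ equals a fixed polyhedron $Q_j$ on $\ri P_j$. The graph of
$\partial\psi$ is the union of the \emph{pieces} $P_j\times Q_j$. The
subspace $L_j$ parallel to $P_j$ is $(Q_j-Q_j)^\perp$. Put
$L(z):=(\partial\psi(z)-\partial\psi(z))^\perp$. Then $L(z)\subset L_j$
whenever $z\in P_j$. If $z'$ is close to $z\in\dom\psi$, every cell
containing $z'$ contains $z$, and $\partial\psi(z')\subset\partial\psi(z)$.

A continuous map $g$ is \emph{piecewise $C^1$} if, locally, its value is
always that of one of finitely many $C^1$ selections. Such a map is locally
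Lipschitz. Let $\partial_Bg(x)$ be the set of limits of $Dg(x')$ as
$x'\to x$. Each of its elements is the derivative at $x$ of a selection that
is active at $x$, that is, equal to $g$ there~\cite[Chapter~4]{Scholtes}.

Two facts from real analysis will be used. The first is \emph{locality}. If
a Lipschitz map takes its values in an affine subspace on a measurable set,
then its partial derivatives are parallel to that subspace almost everywhere
on the set. The second is \emph{Zygmund's lemma}
\cite[Chapter~VI, \S7]{Saks}. Suppose that a real function $e$ on an
interval satisfies
\begin{equation}\label{nojump}
\limsup_{t\downarrow\bar t}e(t)\le e(\bar t)\le
\liminf_{t\uparrow\bar t}e(t)\qquad\text{for every }\bar t,
\end{equation}
and that its upper right Dini derivative is at most $c$ outside a countable
set. Then $e(t)-ct$ is nonincreasing.

\section{Problem setting and framework}\label{sec:setting}

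\paragraph{Standing assumptions}
The following hypotheses are in force everywhere except in
Proposition~\ref{prop:wild}.
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*,itemsep=1pt]
\item\label{A1} \textbf{Perturbation.} The map $f:\R^n\to\R^n$ is continuous
and piecewise $C^1$.
\item\label{A2} \textbf{Curvilinear polyhedral potential.} Near each point
of $C$, we have $\varphi=\varphi_0+\psi\circ\Theta$, where $\varphi_0$ is
$C^2$, $\Theta$ is a $C^2$ diffeomorphism between open subsets of $\R^n$,
and $\psi$ is polyhedral and convex, possibly with infinite values.
\end{enumerate}

\begin{example}
Assumption~\eqref{A2} holds for every polyhedral $\varphi$. It holds for the
indicator of a set given by finitely many convex $C^2$ inequalities with
linearly independent active gradients. It also holds for a finite maximum of
convex $C^2$ functions with affinely independent active gradients. In the
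last two cases, one takes the active constraints, or the differences of the
active functions, as coordinates. Time and finitely many parameters can be
appended to the state. Hence loads and continuous piecewise linear controls
on a fixed grid are covered.
\end{example}

\begin{definition}
A set $C$ with nonempty interior and polyhedral tangent cones is
\emph{non-obtuse} if, for every $x\in C$, the outer normals of distinct
facets of $T_C(x)$ have nonpositive inner products.
\end{definition}

Boxes, orthants, regular simplices and convex bodies with $C^2$ boundary are
non-obtuse.

\paragraph{Localization and charts}
By~\eqref{A2}, we have $\dom A=C$, the function $\dist(0,A(\cdot))$ is
locally bounded on $C$, and $\varphi$ is locally Lipschitz on $C$. We always
consider a compact set of initial states whose solutions exist on $[0,T]$.
Multiplying $f$ by a smooth cutoff equal to one near these trajectories, we
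may assume that $f$ is bounded and $\ell$-Lipschitz. By
Proposition~\ref{prop:state}, this does not change the nodes on $[0,T]$ for
small $\lambda$. The solutions now extend beyond $T$.

We cover the relevant compact part of $C$ by finitely many balls on which
\eqref{A2} holds, and call them \emph{charts}. We take them small enough
that the data and their derivatives are bounded and all averages of
$D\Theta$ are uniformly invertible. The letter $c$ denotes constants that
depend only on these data, on $T$, and on bounds for the vectors involved.
In a chart, each $a\in A(x)$ has a unique \emph{multiplier} $p$ with
\[
a=\nabla\varphi_0(x)+D\Theta(x)^\top p,\qquad p\in\partial\psi(\Theta x);
\]
see \cite[Exercises~8.8 and~10.7]{RW}. The piece $j$ is \emph{active} if
$(\Theta x,p)\in P_j\times Q_j$. We set
\[
V_\zeta(x):=D\Theta(x)^{-1}\zeta,\qquad
\Lambda_j(x):=D\Theta(x)^{-1}L_j,\qquad
H(x,p):=\nabla^2\bigl(\varphi_0+\ip p\Theta\bigr)(x),
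\]
and we denote by $\Pi_j(x)$ the orthogonal projector onto $\Lambda_j(x)$.
The subspace
\[
\Lambda(x):=(A(x)-A(x))^\perp=D\Theta(x)^{-1}L(\Theta x)
\]
is independent of the chart.

\begin{definition}[Differentiated scheme]
Given $w_0\in\R^n$, choose any $R_k\in\partial_BJ_\lambda(y_k)$ and
$D_k\in\partial_Bf(x_k)$, and put
\begin{equation}\label{diff}
w_{k+1}=w_k-\theta(\Id-R_k)w_k+hD_kR_kw_k .
\end{equation}
The \emph{computed derivative} of $x_k$ in the direction $w_0$ is $R_kw_k$.
\end{definition}

\begin{lemma}[Derivatives of the resolvent]\label{lem:res}
Let $x=J_\lambda y$ lie in a chart, and let the multiplier $p$ of
$A_\lambda y$ be bounded. For small $\lambda$, the map $J_\lambda$ is
piecewise $C^1$ near $y$. Every $R\in\partial_BJ_\lambda(y)$ has the form
$R=\Pi-\lambda\Pi H(x,p)\Pi+O(\lambda^2)$, where $\Pi=\Pi_j(x)$ for an
active piece $j$.
\end{lemma}

\begin{proof}
On the affine hull of an active piece, consider the $C^1$ map
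\[
(\Theta x,p)\longmapsto x+\lambda\bigl(\nabla\varphi_0(x)+D\Theta(x)^\top p\bigr).
\]
Its derivative can be identified with
$(\xi,\eta)\mapsto\xi+\lambda H\xi+\lambda\eta$ on
$\Lambda_j\times\Lambda_j^\perp$, which is invertible if $\lambda\|H\|<1$.
The $x$-component of the local inverse has derivative
$(\Id+\lambda\Pi H\Pi)^{-1}\Pi$. Since $(x,p)$ depends continuously on $y$,
these components are selections for $J_\lambda$.
\end{proof}

Along a Lipschitz curve of initial states, locality shows that all active
selections give the same derivative almost everywhere. Thus the computed
derivative equals the actual derivative of $x_k$ for almost every parameter.

\section{Convergence of the states}\label{sec:states}

We need an error bound of order one and the strong convergence of the
forces. The proof adapts the energy argument of~\cite{NSV}. Put
$a_k:=A_\lambda y_k$ and $v_k:=f(x_k)-a_k$, so that $y_{k+1}=y_k+hv_k$.

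\begin{proposition}[State error and forces]\label{prop:state}
For $0<h\le\lambda\le1$ and $kh\le T$,
\[
\|a_k\|\le c,\qquad \|x_{k+1}-x_k\|\le ch,\qquad \|x_k-x(kh)\|\le c\lambda .
\]
As $\lambda\to0$, the step functions with values $a_k$ and $(x_{k+1}-x_k)/h$
converge in $L^2(0,T)$ to $a$ and $\dot x$, respectively.
\end{proposition}

\begin{proof}
\step1{Bounds}
Let $d_k:=a_{k+1}-a_k$. Since $h\le\lambda$, we have
$\ip{d_k}{v_k}\ge\|d_k\|^2$. Hence $\|v_k-d_k\|^2\le\|v_k\|^2-\|d_k\|^2$.
Moreover, $\|x_{k+1}-x_k\|\le h\|v_k\|$, so
$v_{k+1}=v_k-d_k+O(h\|v_k\|)$. It follows that $v_k$ and $a_k$ are bounded
and that $\sum\|d_k\|^2\le c$.

\step2{A feasible comparison curve}
Put $\hat x_0:=u$, $\hat x_{k+1}:=(1-\theta)\hat x_k+\theta x_k\in C$, and
$b_k:=(y_k-\hat x_k)/\lambda$. Then $b_0=0$ and
$b_{k+1}=(1-\theta)b_k+\theta f(x_k)$. Consequently,
\[
\|b_k-f(x_k)\|\le c\bigl((1-\theta)^k+\lambda\bigr),\qquad
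\sum h\|b_k-f(x_k)\|\le c\lambda .
\]
On the $k$th cell, the affine interpolant $\hat x$ lies in $[\hat x_k,x_k]$
and has velocity $(x_k-\hat x_k)/\lambda=b_k-a_k$. Define
\[
\epsilon_k:=\varphi(\hat x_k)-\varphi(x_k)-\ip{a_k}{\hat x_k-x_k}\ge0 .
\]
The subgradient inequalities and convexity along that segment give
\[
\ip{a_k-a}{\hat x-x}\ge\ip{a_k}{\hat x-x_k}+\varphi(x_k)-\varphi(\hat x)
\ge-\epsilon_k .
\]
Convexity also gives
\[
\theta\bigl(\varphi(\hat x_k)-\varphi(x_k)\bigr)\le
\varphi(\hat x_k)-\varphi(\hat x_{k+1}),\qquad
h\ip{a_k}{v_k}\le\varphi_\lambda(y_{k+1})-\varphi_\lambda(y_k).
\]
Since $\varphi_\lambda(y_k)-\varphi(\hat x_k)=O(\lambda)$, summation yields
\[
\sum_{k<N}h\epsilon_k\le
\lambda\bigl[\varphi_\lambda(y_k)-\varphi(\hat x_k)\bigr]_{k=0}^{k=N}
+c\lambda\sum_{k<N}h\|b_k-f(x_k)\|\le c\lambda^2 .
\]
The error bound now follows from Gr\"onwall's lemma and
\[
\tfrac12\tfrac d{dt}\|\hat x-x\|^2\le\epsilon_k+\ell\|\hat x-x\|^2
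+\bigl(\|b_k-f(x_k)\|+c\lambda\bigr)\|\hat x-x\| .
\]

\step3{Strong convergence}
Both $v_k$ and $(x_{k+1}-x_k)/h$ converge weakly to $\dot x$. By the
convexity of $\varphi_\lambda$,
\[
h\|v_k\|^2\le h\ip{f(x_k)}{v_k}+\varphi_\lambda(y_k)
-\varphi_\lambda(y_{k+1})+ch\|d_k\| .
\]
As $\sum h\|d_k\|\le c\sqrt h$, the upper limit of $\sum h\|v_k\|^2$ is at
most
\[
\int_0^T\ip{f(x)}{\dot x}\,dt+\varphi(u)-\varphi(x(T))=\int_0^T\|\dot x\|^2dt .
\]
Since $\|x_{k+1}-x_k\|\le h\|v_k\|$, both convergences are strong.
\end{proof}

\section{Differentiability of the flow}\label{sec:flow}

\subsection{Difference quotients}

Let $x,x'$ be two solutions in a chart, with forces $a,a'$ and multipliers
$p,p'$. Suppose that $q:=(x'-x)/\delta$ is bounded, where $\delta\ne0$. Let
$M(t)$ be the average of $D\Theta$ over the segment $[x(t),x'(t)]$, so that
$Mq=(\Theta x'-\Theta x)/\delta$. Assertion~(ii) of the next lemma is where
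polyhedrality enters. It will show that $q$ cannot turn without losing
length.

\begin{lemma}[Two Lyapunov functions]\label{lem:lyap}
Let $\zeta\in\R^n$. There is $\varepsilon>0$, depending only on $\zeta$ and
$\psi$, such that at almost every time:
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item if $\ip{p'-p}\zeta=0$, then $\frac d{dt}\|q-M^{-1}\zeta\|\le c$;
\item if $\|Mq-\zeta\|\le\varepsilon$, then
$\frac d{dt}\|q-\frac12M^{-1}\zeta\|\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The multipliers are bounded, and $D\Theta(x)$ and $D\Theta(x')$ differ from
$M$ by $O(\delta)$. Hence $\dot q=-M^\top(p'-p)/\delta+O(1)$. Also, $M^{-1}$
is uniformly Lipschitz in time. For a fixed $\zeta'$, we therefore have
$\frac d{dt}\|q-M^{-1}\zeta'\|\le c$ wherever
$\delta^{-1}\ip{p'-p}{Mq-\zeta'}\ge0$. With the monotonicity of
$\partial\psi$, this proves~(i).

For~(ii), let $j$ and $l$ be active pieces for $x$ and $x'$. By
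monotonicity, $Mq$ belongs to the polyhedral cone
\[
\Gamma:=\{\eta:\ \delta\ip{\pi'-\pi}\eta\ge0
\ \text{ for all }\pi\in Q_j,\ \pi'\in Q_l\}.
\]
There are finitely many such cones. For small $\varepsilon$, each one that
meets $\overline B(\zeta;\varepsilon)$ contains $\zeta$ and coincides with
$\zeta+T_\Gamma(\zeta)$ in $\overline B(\zeta;2\varepsilon)$. Thus
$2Mq-\zeta\in\Gamma$, and we may take $\zeta'=\zeta/2$.
\end{proof}

If $\zeta\in L(\Theta\bar x)$, then the hypothesis of~(i) holds for all
solutions near $\bar x$, because their multipliers lie in
$\partial\psi(\Theta\bar x)$. From now on, $\bar x$ stands for $x(\bar t)$.

\begin{lemma}[One-sided limits and tangency]\label{lem:limits}
Let $x$ and $x^\delta$, for small $\delta$ of both signs, be solutions on an
open interval. Suppose that $q_\delta:=(x^\delta-x)/\delta$ is bounded and
converges at almost every time as $\delta\to0$. Then there are a countable
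set $\I$ and a function $w$, defined outside $\I$, with the following
properties.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
\item If $\bar t\notin\I$, then $q_\delta(t)\to w(\bar t)$ as
$(\delta,t)\to(0,\bar t)$, and $w(\bar t)\in\Lambda(\bar x)$.
\item The limits $w(\bar t\pm)$ exist at every $\bar t$, and
$\limsup_{\delta\to0}\|q_\delta(t)-w(\bar t\pm)\|\to0$ as $t\to\bar t\pm$.
\item If $\bar t\in\I$ and $\zeta:=D\Theta(\bar x)w(\bar t-)$, then
$\zeta\notin L(\Theta\bar x)$, whereas $\zeta\in L(\Theta x(t))$ for all
$t<\bar t$ close to $\bar t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step1{One-sided limits}
The functions $e^{-\ell t}\|q_\delta(t)\|$ are nonincreasing. Hence
$\|q_\delta\|$ converges to a function $m$ of bounded variation outside the
countable set $\I$ of jumps of $m$. Fix $\bar t$ and one side of it. Choose
times $t_i\to\bar t$ on that side at which $q_\delta$ converges, such that
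these limits tend to a vector $\xi$. Then $\|\xi\|=m(\bar t\pm)$. Put
$\zeta:=D\Theta(\bar x)\xi$.

We claim that for each small $\eta>0$ there is an open interval $O$, on that
side and with endpoint $\bar t$, such that
\begin{equation}\label{close}
\|q_\delta-\xi\|\le\eta\quad\text{on each compact subinterval of $O$, for
small $\delta$.}
\end{equation}
Given $\eta'>0$, choose $O$ so short that its length, $|m-\|\xi\||$ and
$\|V_\zeta(x)-\xi\|$ are less than $\eta'$ on it. On the left side, we take
$O=(t_i,\bar t)$. On the right side, we choose $t_i$ before the given
compact subinterval. In both cases we arrange that
$\|q_\delta(t_i)-\xi\|<\eta'$. From $t_i$ to the end of the subinterval, we
have $\|q_\delta\|\ge\|\xi\|-c\eta'$ for small $\delta$. As long as
$\|q_\delta-\xi\|\le\eta$, Lemma~\ref{lem:lyap}(ii) gives
$\|q_\delta-\xi/2\|\le\|\xi\|/2+c\eta'$. Therefore
\[
\|q_\delta-\xi\|^2=2\|q_\delta-\xi/2\|^2-\|q_\delta\|^2+\|\xi\|^2/2\le c\eta' .
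\]
Choosing $c\eta'<\eta^2$ proves~\eqref{close}. If $\bar t\notin\I$, the
argument started on the left continues past $\bar t$, and $O$ can be taken
to be a neighborhood of $\bar t$. This gives the limits in~(i) and~(ii).

\step2{Tangency}
We show that $\zeta\in L(\Theta x(t'))$ for all $t'\in O$, provided that
$\eta$ and $O$ are small. Otherwise, there are
$p_1,p_2\in\partial\psi(\Theta x(t'))$ with $\ip{p_1-p_2}\zeta\ge\gamma>0$.
Since $\partial\psi$ has finitely many values, these multipliers can be
taken from a fixed finite set, and $\gamma$ depends only on $\zeta$ and
$\psi$. The corresponding $a_1,a_2\in A(x(t'))$ satisfy
$\ip{a_1-a_2}\xi\ge\gamma/2$.

Let $\kappa>0$ and let $\delta>0$ be small. For $t\in[t',t'+\kappa\delta]$,
\eqref{close} gives
\[
x^{\pm\delta}(t)-x(t')=\pm\delta\bigl(\xi+O(\eta+\kappa)\bigr).
\]
By monotonicity, we may compare the force $a^\delta$ with $a_1$, and
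$a^{-\delta}$ with $a_2$. For small $\kappa$ and $\eta$, this yields
$\ip{a^\delta-a^{-\delta}}\xi\ge\gamma/4$. Hence
$\ip{q_\delta+q_{-\delta}}\xi$ decreases by at least
$\kappa\gamma/4-O(\delta)$ over that interval. By~\eqref{close}, it changes
by at most $4\eta\|\xi\|$. Fixing $\kappa$ first and then $\eta$, we reach a
contradiction. This proves the inclusions in~(i) and~(iii).

Finally, suppose that $D\Theta(\bar x)w(\bar t-)\in L(\Theta\bar x)$. Then
Lemma~\ref{lem:lyap}(i) gives $w(\bar t+)=w(\bar t-)$, so that
$\bar t\notin\I$.
\end{proof}

Applied to $x^\delta:=x(\cdot+\delta)$, the lemma shows that $\dot x$ exists
outside a countable set and has one-sided limits at all positive times.

\subsection{A Sard-type theorem for impacts}

Let $S$ be a compact interval and $u:S\to C$ a Lipschitz curve whose
solutions exist on $[0,T]$. We abbreviate $X(t,u(s))$ to $X(t,s)$. This map
is Lipschitz. Hence, for almost every $s$, Lemma~\ref{lem:limits} applies at
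positive times to $x=X(\cdot,s)$ and $x^\delta=X(\cdot,s+\delta)$. It
provides a countable set $\I_s$ and the \emph{sensitivity}
$w=\partial_sX(\cdot,s)$. We discard the other parameters.

\begin{theorem}[Jumps of the sensitivity]\label{thm:sard}
Assume \eqref{A1} and \eqref{A2}. For almost every $s$ and every
$\bar t\in\I_s$, there are $\tau\in\R$ and $\xi\in\Lambda(\bar x)$ such that
\begin{equation}\label{salt}
w(\bar t-)=\xi-\tau\dot x(\bar t-),\qquad
w(\bar t+)=\xi-\tau\dot x(\bar t+).
\end{equation}
In particular, the impact is transversal:
$\dot x(\bar t-)\notin\Lambda(\bar x)$. Moreover, a fixed time belongs to
$\I_s$ for at most countably many of the retained parameters.
\end{theorem}

\begin{proof}
We show that the pairs $(\bar t,s)$ with $\bar t\in\I_s$ lie on countably
many Lipschitz graphs \emph{over the time axis}.

\step1{Countably many classes}
Fix such a pair and a chart at $\bar x$. Let $\Theta\bar x\in\ri P_j$, and
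put $\zeta_-:=D\Theta(\bar x)w(\bar t-)$. By Lemma~\ref{lem:limits}(iii), we
can choose a rational $\gamma$ with $0<3\gamma<\dist(\zeta_-,L_j)$. For
$t_1<\bar t$ close to $\bar t$, the subspace
\[
L_-:=\bigcap_{t_1\le t<\bar t}L(\Theta x(t))
\]
is independent of $t_1$ and contains $\zeta_-$. For $t\in[t_1,\bar t)$, the
projection of $\partial\psi(\Theta x(t))$ onto $L_-$ is a single point. This
point is locally constant in $t$, and is therefore a constant $\pi$. Both
$L_-$ and $\pi$ range over finite sets.

Use Lemma~\ref{lem:limits}(ii) to choose $\zeta$ in a fixed countable dense
subset of $L_-$, rationals $t_1<\bar t<t_2$, and an open interval $S'\ni s$
with rational endpoints, as follows. All solutions with parameter in $S'$
stay in the chart on $[t_1,t_2]$, we have $\dist(\zeta,L_j)\ge2\gamma$, and
\begin{equation}\label{label}
\sup\|D\Theta\|\cdot
\bigl(\|q_\delta(t_1)-M(t_1)^{-1}\zeta\|+c(t_2-t_1)\bigr)\le\gamma
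\qquad\text{if }s+\delta\in S'\setminus\{s\}.
\end{equation}
Here $c$ is the constant of Lemma~\ref{lem:lyap}. We put two pairs in the
same class if they have the same chart and the same
$j,L_-,\pi,\gamma,\zeta,t_1,t_2,S'$. There are countably many classes.

\step2{Each class is a Lipschitz graph}
Let $(\bar t,s)$ and $(t',s+\delta)$ belong to one class, with $t'\le\bar t$
and $\delta\ne0$. On $[t_1,t')$, the multipliers of both solutions have
projection $\pi$ onto $L_-$. So Lemma~\ref{lem:lyap}(i) applies there to
every vector of $L_-$. With~\eqref{label}, it gives
$\|Mq_\delta-\zeta\|\le\gamma$ at time $t'$. Hence
\[
\dist\bigl(\Theta X(t',s+\delta)-\Theta X(t',s),\,L_j\bigr)\ge\gamma|\delta| .
\]
On the other hand,
\begin{equation}\label{sameface}
\Theta X(t',s+\delta)-\Theta X(\bar t,s)\in L_j ,
\end{equation}
because both points lie in $P_j$. It follows that
$\gamma|\delta|\le c|\bar t-t'|$. Thus the class is the graph of a Lipschitz
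function $s=\sigma(t)$ over a set $\mathcal T$ of times. This proves the
last assertion of the theorem.

Extend $\sigma$ to a Lipschitz function on $\R$. The points where $\sigma'$
vanishes or does not exist have a null image under $\sigma$. The same is
true of the countably many points of $\mathcal T$ that are isolated from the
left. We remove these images for all classes.

\step3{The jump formula}
Consider a remaining pair $(\bar t,s)$. Let $t'\uparrow\bar t$ in
$\mathcal T$, and put $\delta:=\sigma(t')-s$. Then
$(t'-\bar t)/\delta\to\tau:=1/\sigma'(\bar t)$. Apply
Lemma~\ref{lem:lyap}(i) to $\zeta_-$ on $[t,t']$, and let first $t'$ and
then $t$ tend to $\bar t$. We obtain $q_\delta(t')\to w(\bar t-)$. Therefore
\[
\frac{X(t',s+\delta)-\bar x}\delta\longrightarrow
\xi:=w(\bar t-)+\tau\dot x(\bar t-),
\]
and $\xi\in\Lambda(\bar x)$ by~\eqref{sameface}.

Now compare $x$ with the solutions $X(\cdot+\tau\delta,s+\delta)$. By
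Lemma~\ref{lem:limits}(i), their difference quotients tend to
$w+\tau\dot x$ outside a countable set. Lemma~\ref{lem:lyap}(i), applied to
$D\Theta(\bar x)\xi$ across $\bar t$, gives
$w(\bar t+)+\tau\dot x(\bar t+)=\xi$. Transversality follows because
$w(\bar t-)\notin\Lambda(\bar x)$.
\end{proof}

\subsection{The variational equation}

When strict complementarity fails, several pieces are active, and the scheme
may use any of them. The next lemma shows that they almost always agree on
the evolution of $w$.

\begin{lemma}[Consistency of the active pieces]\label{lem:var}
For almost every $s$ and almost every $\bar t$, the following holds in each
chart at $\bar x$. There are $\zeta_0,\zeta_1\in L(\Theta\bar x)$ such that
\[
Y(t,x):=D\Theta(x)^{-1}\bigl(\zeta_0+(t-\bar t)\zeta_1\bigr)
\]
satisfies $Y(\bar t,\bar x)=w(\bar t)$, and $w(t)-Y(t,x(t))=o(t-\bar t)$
along a sequence $t\downarrow\bar t$ outside $\I_s$. Moreover, at $\bar t$,
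\begin{equation}\label{var}
\Pi_j(x)\Bigl[Df_l(x)w-H(x,p)w-\tfrac d{dt}Y(t,x(t))\Bigr]=0
\end{equation}
for every active piece $j$ and every active selection $f_l$ of $f$.
\end{lemma}

\begin{proof}
Put $\omega:=\partial_s(f\circ X)$. By locality, $\omega=Df_l(X)w$ almost
everywhere for all active selections. Fix a cell $P_i$ and a point
$p_i\in Q_i$, and define the Lipschitz field
\[
g:=\Pi_i\bigl(f-\nabla\varphi_0-D\Theta^\top p_i\bigr).
\]
Almost everywhere on the set $\{\Theta X\in\ri P_i\}$, locality gives
$\dot x\in\Lambda_i(x)$, and hence $\dot x=g(x)$. We work on this set and
put $\omega_0:=\partial_s(g\circ X)$.

Let $\zeta\in L_j$. Where the piece $j$ is active, the Lipschitz function
$\ip{f-\nabla\varphi_0-g}{V_\zeta}\circ X$ equals $\ip p\zeta$, which is
constant on $Q_j$. We differentiate in $s$, using
$D\Theta\,DV_\zeta\,w=-D^2\Theta(w,V_\zeta)$. This gives
\begin{equation}\label{omega}
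\Pi_j(\omega-Hw-\omega_0)=0\qquad\text{almost everywhere where $j$ is active.}
\end{equation}
Since $D\Theta\,g$ takes its values in $L_i$, so does the derivative
\[
\zeta_1:=\partial_s\bigl((D\Theta\,g)\circ X\bigr)
=D^2\Theta(w,\dot x)+D\Theta\,\omega_0 .
\]
We evaluate $\zeta_1$ and $\zeta_0:=D\Theta\,w\in L_i$ at $\bar t$. Then
$\frac d{dt}Y(t,x(t))=\omega_0$ at $\bar t$, and \eqref{var} follows.

It remains to compare $w$ and $Y$. Let $\zeta\in L_i$ and $V:=V_\zeta(x)$.
Near $\bar t$, we have $\ip{p^\delta-p}\zeta=0$, and so
\[
\ip{a^\delta-a}V=\bigl\langle\nabla\varphi_0(x^\delta)-\nabla\varphi_0(x)
+(D\Theta(x^\delta)-D\Theta(x))^\top p^\delta,\,V\bigr\rangle .
\]
As $\delta\to0$, the quotients $q_\delta$ converge boundedly almost
everywhere, and $p^\delta\rightharpoonup^*p$. Passing to the limit in the
equation for $\ip{q_\delta}V$, we obtain
\[
\tfrac d{dt}\ip wV=\ip w{\dot V}+\ip{\omega-Hw}V
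\]
in integrated form. Let $\bar t$ be a Lebesgue point of $\dot x$ and
$\omega$. By \eqref{omega} with $j=i$, we get
$\ip{w-Y}{V_\zeta(x)}=o(t-\bar t)$ for all $\zeta\in L_i$. Almost every
$\bar t$ under consideration is a limit from the right of times
$t\notin\I_s$ with $\Theta x(t)\in\ri P_i$. At these times
$w-Y\in\Lambda_i(x)$, and therefore $w-Y=o(t-\bar t)$.
\end{proof}

\section{Convergence of the derivatives}\label{sec:conv}

Let $0<h_\nu\le\lambda_\nu\to0$. We consider two regimes:
\begin{enumerate}[nosep]
\item[(R)] $h_\nu/\lambda_\nu\to0$;
\item[(N)] $h_\nu=\lambda_\nu$, $\varphi=I_C$, and $C$ is non-obtuse.
\end{enumerate}
The index $\nu$ is usually omitted.

\begin{theorem}[Convergence of the computed derivatives]\label{thm:main}
Assume \eqref{A1} and \eqref{A2}. Let $u:S\to C$ be a Lipschitz curve whose
solutions exist on $[0,T]$. There is a null set, depending only on the
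continuous problem, such that the following holds for every $s$ outside it.
In either regime \textnormal{(R)} or \textnormal{(N)}, for $y_0=u(s)$,
$w_0=u'(s)$, and all choices in~\eqref{diff},
\[
R_kw_k\longrightarrow\partial_sX(t,s),\qquad k=\lfloor t/h_\nu\rfloor ,
\]
at every $t\in[0,T]$ outside the countable set $\I_s$.
\end{theorem}

We fix $s$ for which Theorem~\ref{thm:sard} and Lemma~\ref{lem:var} hold and
$u'(s)\in\Lambda(u(s))$. The last condition holds almost everywhere by
locality. In a chart, Lemma~\ref{lem:res} provides active pieces $j_k$ such
that, with $\Pi_k:=\Pi_{j_k}(x_k)$ and $H_k:=H(x_k,p_k)$,
\begin{equation}\label{rec}
w_{k+1}=w_k-\theta\Pi_k^\perp w_k+h(D_k\Pi_k-\Pi_kH_k\Pi_k)w_k
+O(h\lambda\|w_k\|).
\end{equation}
Since $\|w-\theta\Pi^\perp w\|^2\le\|w\|^2-\theta\|\Pi^\perp w\|^2$, we have
\begin{equation}\label{normal}
\|w_k\|\le c,\qquad\sum h\|\Pi_k^\perp w_k\|^2\le c\lambda .
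\end{equation}
The recursion also gives a discrete form of Lemma~\ref{lem:lyap}(i):
\begin{equation}\label{mono}
\zeta\in L_{j_k}\quad\Longrightarrow\quad
\|w_{k+1}-V_\zeta(x_{k+1})\|\le\|w_k-V_\zeta(x_k)\|+ch .
\end{equation}

\subsection{Passage through an impact}

The two regimes are used only in the following lemma.

\begin{lemma}[The impact layer]\label{lem:layer}
Let $\bar t\in\I_s$, $\bar k:=\lfloor\bar t/h\rfloor$, and
$k^\pm:=\bar k\pm\lceil\rho/\theta\rceil$. In either regime, every
subsequence has a further subsequence along which
\[
\limsup_{\rho\to\infty}\ \limsup_{\nu\to\infty}\
\bigl(\|w_{k^+}-w(\bar t+)\|-\|w_{k^-}-w(\bar t-)\|\bigr)\le0 .
\]
\end{lemma}

\begin{proof}
Put $v_\pm:=\dot x(\bar t\pm)$ and $b:=f(\bar x)$, and take $\xi,\tau$
from~\eqref{salt}. All cells used between $k^-$ and $k^+$ contain
$\Theta\bar x$ for large $\nu$. Their projectors at $\bar x$ therefore fix
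$\xi$.

\step1{Regime \textnormal{(R)}}
Regard $(x_k-\bar x)/\lambda$ and $a_k$ as functions of
$\sigma_k:=(k-\bar k)\theta$. Their increments are $O(\theta)$. By
Proposition~\ref{prop:state}, a subsequence converges locally uniformly to
Lipschitz functions $Z$ and $\alpha$ on $\R$. The function $\alpha$ is
bounded, and
\begin{equation}\label{rays}
(Z+\alpha)'=\beta:=b-\alpha,\qquad
\|Z(\sigma)-\sigma v_\pm\|\le c\quad\text{for }\pm\sigma\ge0 .
\end{equation}
Let $\Sigma_j$ be the closed set on which $Z\in\Lambda_j(\bar x)$ and
$\alpha\in\nabla\varphi_0(\bar x)+D\Theta(\bar x)^\top Q_j$. By locality,
$Z'\in\Lambda_j(\bar x)$ and $\alpha'\perp\Lambda_j(\bar x)$ almost
everywhere on $\Sigma_j$. There we have
\[
\beta'=-\Pi_j(\bar x)^\perp\beta,\qquad
U'=-\Pi_j(\bar x)^\perp U,\qquad\text{where }U:=\xi-\tau\beta .
\]
Fix $\sigma$. If a piece $j$ is used at the step containing $\sigma$ for
infinitely many $\nu$, then $\sigma\in\Sigma_j$. Dominated convergence thus
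gives
\[
\sum_{k^-\le k<k^+}
\bigl\|U(\sigma_{k+1})-U(\sigma_k)+\theta\Pi_k^\perp U(\sigma_k)\bigr\|
\longrightarrow0 .
\]
Together with~\eqref{rec}, this shows that
$\|w_{k^+}-U(\rho)\|\le\|w_{k^-}-U(-\rho)\|+o(1)$.

We still have to identify the limits of $U$. Since
$(\|\beta\|^2)'=-2\|\beta'\|^2$ and $\beta$ is bounded, $\beta'\in L^2(\R)$.
So the oscillation of $\beta$ on $[\sigma,\sigma+r]$ tends to zero as
$\sigma\to\pm\infty$, for each $r$. By~\eqref{rays}, its mean there is
$v_\pm+O(1/r)$. Hence $\beta(\pm\infty)=v_\pm$, and
$U(\pm\infty)=w(\bar t\pm)$ by~\eqref{salt}.

\step2{Regime \textnormal{(N)}}
We take $\varphi_0=0$ and let $\psi$ be an indicator. Let $n_l$ be the outer
facet normals of $T_C(\bar x)$. They lie in an open half-space and have
nonpositive inner products, so they are linearly independent. Their Gram
matrix $\mathsf G$ is positive definite with nonpositive off-diagonal
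entries. Hence each principal submatrix of $\mathsf G$ has a nonnegative
inverse~\cite[Chapter~6]{BP}.

Along a diagonal subsequence, for each $i\in\mathbb Z$, we have
$(x_{\bar k+i}-\bar x)/h\to Z_i\in T_C(\bar x)$ and
$a_{\bar k+i}\to\alpha_i$, and the piece $j_{\bar k+i}$ is eventually fixed.
This piece corresponds to a set $B_i$ of facets. Let $\overline\Pi_i$ be the
projector onto $\{n_l:l\in B_i\}^\perp$. Then
\[
Z_i-Z_{i-1}=b-\alpha_i,\qquad \overline\Pi_iZ_i=Z_i,\qquad
\alpha_i=\sum_l\mu_{i,l}n_l,\qquad
b-\overline\Pi_ib=\sum_l\gamma_{i,l}n_l ,
\]
where the vectors $\mu_i\ge0$ and $\gamma_i$ are supported in $B_i$. For
$l\in B_i$, feasibility gives $\ip{n_l}{Z_i-Z_{i-1}}\ge0$ and
$\ip{n_l}{Z_{i+1}-Z_i}\le0$. In other words,
\[
(\mathsf G\mu_i)_l\le(\mathsf G\gamma_i)_l\le(\mathsf G\mu_{i+1})_l,
\qquad l\in B_i .
\]
Deleting the entries of $\mu_{i+1}$ outside $B_i$ can only increase the last
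term. Inverting the submatrix indexed by $B_i$, we obtain the componentwise
inequalities
\[
0\le\mu_i\le\gamma_i\le\mu_{i+1}.
\]
In particular, $\gamma_i$ is supported in $B_{i+1}$, so that
$\overline\Pi_{i+1}\overline\Pi_ib=\overline\Pi_{i+1}b$. Therefore
$U_i:=\xi-\tau\overline\Pi_{i-1}b$ solves $U_{i+1}=\overline\Pi_iU_i$.
By~\eqref{rec}, the quantity $\|w_{\bar k+i}-U_i\|$ increases by at most
$o(1)$ over any fixed range of $i$.

Finally, $\mu_i$ and $\gamma_i$ are bounded and interlaced, so they have
common limits as $i\to\pm\infty$. Since $Z_i-iv_\pm$ is bounded for
$\pm i\ge0$, we get $\overline\Pi_ib\to v_\pm$. Thus $U_i\to w(\bar t\pm)$.
\end{proof}

\subsection{Proof of the convergence theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\notin\I_s$, put
\[
e(t):=\limsup_{\nu\to\infty}\|w_{\lfloor t/h\rfloor}-w(t)\| .
\]
At a point of $\I_s$, define $e$ as the lower limit of these values from the
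left. Then $e$ is bounded and $e(0)=0$. Steps~1 and~2 verify the hypotheses
of Zygmund's lemma, and Step~3 bounds the derivative of $e$.

\step1{Times outside $\I_s$}
Let $\bar t\notin\I_s$, and put
$\zeta:=D\Theta(\bar x)w(\bar t)\in L(\Theta\bar x)$. For large $\nu$, we
have $\zeta\in L_{j_k}$ at all steps in a fixed neighborhood of $\bar t$, so
\eqref{mono} applies there. The function $w(t)-V_\zeta(x(t))$ tends to zero
as $t\to\bar t$. By Lemma~\ref{lem:lyap}(i), its norm is at most
$c(t-\bar t)$ for $t>\bar t$. Hence \eqref{nojump} holds at $\bar t$, and
the upper right Dini derivative of $e$ is at most $c$.

\step2{Impact times}
Let $\bar t\in\I_s$. By Proposition~\ref{prop:state},
\[
\frac{\Theta x_k-\Theta\bar x}{kh-\bar t}
=D\Theta(\bar x)v_\pm+o(1)+O\Bigl(\frac\lambda{|kh-\bar t|}\Bigr)
\qquad\text{as }kh\to\bar t\pm .
\]
The left-hand side belongs to $L_{j_k}$, and there are only finitely many
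such subspaces. Hence, for $\rho$ large and $kh$ near $\bar t$, the subspace
$L_{j_k}$ contains $D\Theta(\bar x)v_-$ if $k\le k^-$, and it contains
$D\Theta(\bar x)v_+$ if $k\ge k^+$. It also contains $D\Theta(\bar x)\xi$.
By~\eqref{salt}, we may use~\eqref{mono} with
$\zeta=D\Theta(\bar x)w(\bar t\pm)$ on the respective ranges.

Let $t'<\bar t<t''$ be close to $\bar t$ and outside $\I_s$. Apply
Lemma~\ref{lem:layer} to a subsequence that realizes $e(t'')$. Combining the
three ranges, we find
\[
e(t'')\le e(t')+c(t''-t')+\|w(t')-w(\bar t-)\|+\|w(t'')-w(\bar t+)\| .
\]
This gives \eqref{nojump} at $\bar t$. Consequently, $e(t)-ct$ is
nonincreasing.

\step3{Almost every time}
Let $\bar t\notin\I_s$ be a Lebesgue point of $\dot x$ at which
Lemma~\ref{lem:var} holds. For steps near $\bar t$, put
\[
Y_k:=Y(kh,x_k),\qquad
r_k:=(D_k-H_k)Y_k-\frac{Y_{k+1}-Y_k}h .
\]
Then $\Pi_kY_k=Y_k$. Subtract $Y_{k+1}$ in~\eqref{rec}, and split the term
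of order $h$ with $\Pi_k$ and $\Pi_k^\perp$. This gives
\begin{equation}\label{energy}
\|w_{k+1}-Y_{k+1}\|^2\le(1+ch)\|w_k-Y_k\|^2
+ch\bigl(\|\Pi_kr_k\|+\|\Pi_k^\perp w_k\|+\lambda\bigr).
\end{equation}
By~\eqref{normal}, the sums of the last two terms tend to zero.

The vectors $r_k$ are bounded. Suppose that
$(kh,x_k,p_k,(x_{k+1}-x_k)/h)$ is close to
$(\bar t,\bar x,p(\bar t),\dot x(\bar t))$. Then the piece and the selection
used at step $k$ are active at $\bar t$, and $\Pi_kr_k$ is small
by~\eqref{var}. The strong convergence in Proposition~\ref{prop:state} and
the Lebesgue property of $\bar t$ therefore imply
\[
\limsup_{\nu\to\infty}\sum_{\bar t\le kh<t}h\|\Pi_kr_k\|=o(t-\bar t).
\]
We sum \eqref{energy} and use the sequence $t\downarrow\bar t$ of
Lemma~\ref{lem:var}. Along it,
\[
e(t)^2\le\bigl(1+c(t-\bar t)\bigr)e(\bar t)^2+o(t-\bar t).
\]

\step4{Conclusion}
Since $e$ is bounded and nonnegative, Step~2 shows that $e(t)^2-ct$ is
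nonincreasing for a larger $c$. So $e^2$ is differentiable almost
everywhere, and the singular part of its derivative is nonpositive. By
Step~3, $(e^2)'\le ce^2$ almost everywhere. Thus
$e(t)^2\le c\int_0^te^2$, and $e\equiv0$. Finally, for $t\notin\I_s$, the
inclusion $w(t)\in\Lambda(x(t))$ gives $R_kw(t)\to w(t)$. Hence
$R_kw_k\to w(t)$.
\end{proof}

\begin{corollary}[Convergence of the Jacobians]\label{cor:jac}
Assume \eqref{A1}, \eqref{A2}, and either \textnormal{(R)} or
\textnormal{(N)}. Let $\Omega\subset C$ be an open set of initial states
whose solutions exist on $[0,T]$, and put $N:=\lfloor T/h_\nu\rfloor$. For
almost every $u\in\Omega$, every $w_0$, and all choices in~\eqref{diff},
\[
R_Nw_N\longrightarrow D_uX(T,u)\,w_0 .
\]
Moreover, the maps $u\mapsto x_N$ converge to $X(T,\cdot)$ strongly in
$W^{1,r}_{\rm loc}(\Omega)$ for every $r<\infty$.
\end{corollary}

\begin{proof}
By linearity, we may take $w_0$ to be a coordinate vector. For a fixed
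$\nu$, the set of possible values of $R_Nw_N$ is locally bounded and has a
closed graph as a function of $u$. So the set where convergence fails is
measurable. By Theorem~\ref{thm:main} and the last assertion of
Theorem~\ref{thm:sard}, it meets almost every line parallel to $w_0$ in a
null set. Fubini's theorem gives the first claim. The second follows from
\eqref{normal} and dominated convergence.
\end{proof}

\section{Sharpness of the assumptions}\label{sec:sharp}

In this section, $N:=\lfloor T/h\rfloor$.

\begin{theorem}[Characterization for the classical scheme]\label{thm:obtuse}
Let $\varphi=I_C$ satisfy \eqref{A2}, with $\inte C\ne\emptyset$, and let
$\theta=1$. The conclusion of Corollary~\ref{cor:jac} holds for every $f$
satisfying \eqref{A1} and every $T$ if and only if $C$ is non-obtuse. If $C$
is not non-obtuse, there are a constant field $f\equiv b$, numbers
$T,\gamma>0$, and a nonempty open set of initial states on which, for
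$w_0=b$ and all choices in~\eqref{diff},
\[
\liminf_{h\to0}\|R_Nw_N-\partial_bX(T,u)\|\ge\gamma .
\]
Here $\partial_b$ is the derivative in $u$ in the direction $b$.
\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{cor:jac}. Suppose that a tangent cone has
distinct unit facet normals $n_1,n$ with $\ip{n_1}n>0$.

\step1{An obtuse ridge}
The normal cone is pointed and polyhedral. Hence
$n=\alpha n_1+\sum\beta_ln_l$ with $\beta_l\ge0$, where the sum runs over
the extreme rays adjacent to $n_1$. Since $n$ is extreme, $\alpha\le0$. So
one of these neighbors, say $n_2$, satisfies $\ip{n_1}{n_2}>0$. Move to a
nearby point $\bar x$ that lies on these two facets only. At $\bar x$, we
have $\kappa:=\ip{n_1}{n_2}\in(0,1)$.

\step2{The flow}
Define the unit vectors
\[
e_1:=\frac{n_2-\kappa n_1}{\sqrt{1-\kappa^2}},\qquad
e_2:=\kappa e_1-\sqrt{1-\kappa^2}\,n_1 .
\]
They are tangent to the first and to the second facet, respectively. Put
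$b:=e_1+\mu n_1$, with $\mu>0$ so small that
$\varrho:=\ip b{e_2}\in(\kappa^2,\kappa)$. The field $b$ points strictly
outward along both facets. Its tangential parts at $\bar x$ are $e_1$, which
points toward the ridge, and $\varrho e_2$, which points away from it.

For small $T$, there is thus an open set of interior states whose solutions
land on the first facet away from the ridge, slide across the ridge, and are
on the second facet at time $T$. They stay within $O(T)$ of $\bar x$. For
such states, $u+\delta b$ is a time shift of $u$. Hence
$\partial_bX(T,u)=\dot x(T)$, which has norm $\varrho+O(T)$.

\step3{The scheme}
Here $w_{k+1}=R_kw_k$, so the norm of $w_k$ never increases. Ignore the
steps that use the interior piece, and group the other steps into runs that
use the same piece. By \eqref{rec} and~\eqref{mono}, a run with piece $j$,
together with the interior steps that follow it, acts as $\Pi_j(\bar x)$ up
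to $O(T)$. For small $h$, the first run uses the first facet and produces
$e_1+O(T)$. A second run produces $\kappa e_2+O(T)$ or $O(T)$. After a third
run, the norm is at most $\kappa^2+O(T)$.

Thus $\|R_Nw_N\|$ lies within $O(T)$ of
$\{1,\kappa\}\cup[0,\kappa^2]$. This set has positive distance from
$\varrho$, and it suffices to take $T$ small.
\end{proof}

The next example uses the mechanism of~\cite{SA}.

\begin{proposition}[The relaxation factor must vanish]\label{prop:theta}
If $\limsup h_\nu/\lambda_\nu>0$, then the conclusion of
Corollary~\ref{cor:jac} fails for a polyhedral potential on $\R$ and a
constant field.
\end{proposition}

\begin{proof}
Take $f\equiv1$ and $\varphi(x)=\kappa\max\{x,0\}$, where
$0<\kappa<\limsup h_\nu/\lambda_\nu$. For $u\in(-T,0)$, we have
$D_uX(T,u)=1-\kappa$. Each $R_k$ equals $0$ or $1$. So the computed
derivative lies in $\{1\}\cup[0,1-\theta]$.
\end{proof}

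\begin{proposition}[Some structure is needed]\label{prop:wild}
For every sequence $0<h_\nu\le\lambda_\nu\to0$, there is a convex Lipschitz
function $\varphi$ on $\R$ such that, for $f\equiv1$ and $T=5$, the
derivatives of $u\mapsto x_N$ do not converge in measure to $D_uX(T,\cdot)$
on $(-2,-1)$.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the set of convex functions that vanish on $(-\infty,0]$
and have slope $1/2$ on $(1,\infty)$. It is complete for the uniform metric.
For each of them, $D_uX(T,\cdot)=1/2$ on $(-2,-1)$. The map $u\mapsto x_N$
depends continuously on $\varphi$ in the uniform norm. Hence
\[
\Phi_\nu(\varphi):=\int_{-2}^{-1}\bigl|D_ux_N-\tfrac12\bigr|\,du
\]
is lower semicontinuous. By Baire's theorem, it suffices to show that
$\bigcup_{\nu\ge m}\{\Phi_\nu>1/10\}$ is dense for every $m$.

The functions $\varphi\in\mathcal K$ whose derivative is Lipschitz, and
constant near $0$ and near $1$, are dense. Fix one and take $\nu$ large. Put
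$z_0:=-3$ and $z_{k+1}:=z_k+h(1-\varphi'(z_k))$. Let $B$ equal
$\varphi'(z_k)$ on $[z_k,z_k+h/4]$, and interpolate affinely between these
intervals. Then $B$ is nondecreasing, with Lipschitz constant at most
$2\operatorname{Lip}\varphi'<1/\lambda$. The set
$\{(y-\lambda B(y),B(y))\}$ is therefore the graph of the derivative of some
$\widetilde\varphi\in\mathcal K$, whose Yosida approximation is $B$.
Moreover, $\widetilde\varphi\to\varphi$ as $\nu\to\infty$.

The scheme for $\widetilde\varphi$ translates each interval $[z_k,z_k+h/4]$
onto the next one. So $D_ux_N=1$ on a set of measure $1/4-o(1)$, and
$\Phi_\nu(\widetilde\varphi)\ge1/8-o(1)$.
\end{proof}

\section{Application: elastic networks with stops}\label{sec:appl}

The network of~\cite[Section~7]{CS} is governed by
\[
\dot x\in b-\nabla\Phi(x)-N_{\R^n_+}(x),
\]
where $\Phi$ is a strongly convex polynomial energy and $b$ is a constant
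load. Its solutions are global. After the load is appended to the state, the
constraint set is $\R^n_+\times\R^n$, which is non-obtuse. By
Corollary~\ref{cor:jac}, the split scheme with exact projections gives the
correct derivatives in the limit, with respect to both the initial state and
the load, for almost all such data. By Theorem~\ref{thm:main}, the same is
true of the derivative along any Lipschitz curve of loads, for a fixed
initial state.

Now limit the elongation of one spring by $x_2-x_1\le d$, with $d>0$. This
constraint and the stop $x_1\ge0$ have outer normals $(-1,1,0,\dots)$ and
$(-1,0,0,\dots)$, so they form an obtuse corner. By
Theorem~\ref{thm:obtuse}, the classical scheme now gives wrong derivatives
for some fields. The relaxed scheme still gives the correct ones almost
everywhere, with the same projection at each step. For example,
$\theta=1/|\log h|$ is admissible, and the state error is then
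$O(h|\log h|)$.

\section{Conclusions and future research}\label{sec:conc}

For curvilinear polyhedral potentials and piecewise $C^1$ fields, the
derivatives of a catching-up scheme can fail to converge, for almost every
parameter, only through its treatment of transversal impacts. The classical
projection treats all of them correctly exactly when no corner is obtuse. A
vanishing relaxation factor does so throughout the class.

Our results concern uniform steps and exact resolvents, and they give no rate
for the derivatives. Assumption~\eqref{A2} excludes non-polyhedral vertices,
such as that of the second-order cone in $\R^3$.
Proposition~\ref{prop:wild} shows that it cannot simply be removed, but we do
not determine the largest admissible class of potentials.

\end{document}
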